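# Test & Roll: A Short Proof of the Profit-Maximizing Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that tests two treatments on some of its customers, and gives the winner to the rest, must decide how large the test should be. Feit and Berman (2019) give the profit-maximizing size in closed form for normal responses with identical normal priors. We prove their formula with one covariance calculation and one comparison of fractions. Starting from the proposed design, moving a fraction $t$ of the remaining customers into the test multiplies the gain per remaining customer by at most $1+t$. The total gain is therefore multiplied by at most $(1-t)(1+t)\le 1$.

This inequality shows at once that the two groups should be equal, what their size should be, and that the optimum is global and unique. The objective is never differentiated. The same argument solves the problem when the treatments share a prior mean but have different variances. We also lower the constant in Feit and Berman's regret bound from 3 to the best possible value, 2.

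## 1 Introduction

Many A/B tests are run on a limited audience, such as a mailing list or a season's visitors to a web page. Each customer used in the test improves the final choice of treatment, but is no longer available to benefit from it.

Feit and Berman (2019), henceforth FB, call such an experiment a "test & roll." Suppose there are $N$ customers, responses have standard deviation $s$, and the two mean responses have independent $\mathcal N(\mu,\sigma^2)$ priors. FB's main theorem is that expected profit is maximized by test groups of size

$$
n_1=n_2=n^*=\sqrt{\frac{Nk}{4}+\Big(\frac{3k}{4}\Big)^2}-\frac{3k}{4},\qquad k=\frac{s^2}{\sigma^2}. \tag{1}
$$

Their proof evaluates a fourfold integral through repeated use of two identities for the normal distribution function. It then sets $n_1=n_2$ by an appeal to symmetry and solves a first-order condition.

The integral can be avoided by a classical argument, which we reproduce in full. Even so, the usual route leaves three tasks. First, unequal groups must be ruled out. Symmetry alone does not do this: with many identical treatments, it can be better to leave some untested than to sample all equally (Frazier and Powell 2010). Second, the resulting function of one variable must be differentiated. Third, its stationary point must be shown to be the global maximum. Our contribution is to replace all three tasks with one elementary inequality.

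Section 2 states the problem and reviews earlier derivations. Section 3 explains the proof of (1) and recovers the error rate and regret. Section 4 carries the argument over to asymmetric priors, Section 5 gives a numerical example, and Section 6 compares the proofs. The formal propositions are proved in the Appendix, where Propositions A.1 and A.2 make up the whole proof of the main theorem.

## 2 The Test & Roll Decision Problem

Treatment $j\in\{1,2\}$ has unknown mean profit $m_j\sim\mathcal N(\mu_j,\sigma_j^2)$. A customer who receives it yields $m_j$ plus $\mathcal N(0,s_j^2)$ noise. The two means and all noise terms are independent, and $\sigma_j,s_j>0$ are known.

The firm tests treatment $j$ on $n_j\ge0$ customers, with $n_1+n_2\le N$. It then gives everyone else treatment 1 if $\delta=1$ and treatment 2 if $\delta=0$. The rule $\delta$ may be any function of the test data and may be randomized. The firm chooses $n_1$, $n_2$ and $\delta$ to maximize expected profit:

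$$
n_1\mu_1+n_2\mu_2+(N-n_1-n_2)\,E[\delta m_1+(1-\delta)m_2]. \tag{2}
$$

The total response in test group $j$ is $T_j=n_jm_j+\varepsilon_j$, where $\varepsilon_j\sim\mathcal N(0,n_js_j^2)$ is the total noise. Like FB, we optimize over real sample sizes. When $n_j$ is not an integer, the data from group $j$ consist of $T_j$ alone.

This problem has a long history in clinical trials. Colton (1963) restricts attention to equal groups and to deploying the treatment with the larger sample mean. With a normal prior on the treatment difference, he obtains a size that in our notation is $N/(3+\sqrt{9+4N/k})$, which equals (1). Cheng et al. (2003) and Stallard et al. (2017) give large-population approximations for other response distributions. Kawato and Sakaguchi (2026) study balanced tests without a prior.

Valuing a test through the distribution of the posterior mean is the preposterior analysis of Raiffa and Schlaifer (1961). See also DeGroot (1970, Sections 11.8–11.9) and the recent account by Chick et al. (2026). Proposition A.1 is this classical argument, and we claim no novelty for it. Gupta and Miescke (1994) study how to divide a fixed number of observations between two normal populations. Our optimization step uses another familiar device, bounding a concave function by a tangent line. We have not seen it used to settle the split and the total size of a test & roll together.

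## 3 Test & Roll with Symmetric Normal Priors

Let both treatments have the same $\mu$, $\sigma$ and $s$, and define

$$
b(x)=\frac{x}{x+k}.
$$

Before the test, the posterior mean of treatment $j$ is a normal random variable with mean $\mu$ and variance $\sigma^2b(n_j)$. The best rule deploys the treatment with the larger posterior mean. Its expected profit is $N\mu+G(n_1,n_2)$, where the gain from testing is (Proposition A.1):

$$
G(n_1,n_2)=\frac{\sigma}{\sqrt{2\pi}}\,(N-n_1-n_2)\sqrt{b(n_1)+b(n_2)}. \tag{3}
$$

Compare an arbitrary design with a balanced design $(n,n)$. Let $t=(n_1+n_2-2n)/(N-2n)$ be the fraction of roll-stage customers moved into the test, which is negative if the test shrinks. The roll-stage population is multiplied by exactly $1-t$.

Because observations have diminishing returns, the sum $b(n_1)+b(n_2)$ is multiplied by at most $1+t\,k(N-2n)/[2n(n+k)]$, however the test is split. We choose $n$ to make this factor $1+2t$, so that its square root is at most $1+t$. That requires

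$$
4n(n+k)=k(N-2n), \tag{4}
$$

whose positive root is $n^*$. With $n=n^*$ we obtain (Proposition A.2):

$$
G(n_1,n_2)\le(1-t^2)\,G(n^*,n^*). \tag{5}
$$

Rewriting (4) as $4n^2+6kn=Nk$ also shows that $n^*<s\sqrt N/(2\sigma)$ and $2n^*<N/3$.

### 3.1 Error rate

With equal groups, the best rule picks the larger sample mean. For any positive group sizes, the probability that this rule deploys the worse treatment is (Proposition A.3):

$$
\frac12-\frac1\pi\arctan\left(\frac{\sqrt2\,\sigma}{s}\sqrt{\frac{n_1n_2}{n_1+n_2}}\right). \tag{6}
$$

Each direction of error accounts for half of (6), and that half is the expression FB report.

### 3.2 Regret

A firm that knew $m_1$ and $m_2$ would expect to earn $N(\mu+\sigma/\sqrt\pi)$. Regret is the expected shortfall from this benchmark. FB bound the regret of the optimal design by $3s\sqrt{N/\pi}$ after substituting (1). No substitution is needed, because the optimal design does at least as well as any other. Comparing it with groups of size $s\sqrt N/(2\sigma)$ gives, for every $N$ (Proposition A.4):

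$$
\text{regret}\le 2s\sqrt{N/\pi}. \tag{7}
$$

The constant 2 cannot be lowered. The same proposition recovers FB's result that a test sized for statistical significance has regret of order $N$.

## 4 Test & Roll with Asymmetric Normal Priors

For general parameters, let $k_j=s_j^2/\sigma_j^2$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. The best expected profit per roll-stage customer is (Proposition A.1):

$$
\mu_1+e\,\Phi(e/v)+v\,\phi(e/v),\qquad e=\mu_2-\mu_1,\quad v^2=\sum_{j=1}^2\frac{\sigma_j^2n_j}{n_j+k_j}. \tag{8}
$$

When $\mu_1=\mu_2$, the argument of Section 3 still applies. Writing $x^+=\max(x,0)$, the optimal sizes are (Proposition B.1):

$$
n_j^*=(\tau s_j-k_j)^+,\qquad\text{where }\tau>0\text{ solves }\ \sum_{j=1}^2\big(2\sigma_j^2\tau^2-s_j\tau-k_j\big)^+=N. \tag{9}
$$

Making $n_j+k_j$ proportional to $s_j$ is the Bayesian form of Neyman allocation, familiar from stratified sampling (Ericson 1965). The piecewise quadratic equation for $\tau$ fixes the total size.

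### 4.1 Incumbent/Challenger Tests

FB's Proposition C.1 treats the case $\mu_1=\mu_2$, $s_1=s_2=s$ and $\sigma_2=c\sigma_1$ with $c>1$. By (9), treatment 1 is tested exactly when $\tau>k_1/s$, that is, when $N>(2c^2-1-c^{-2})k_1$. In that case

$$
n_j^*=\frac{k_1+\sqrt{k_1^2+2(1+c^2)k_1(N+k_1+k_2)}}{2(1+c^2)}-k_j,
$$

which rearranges to their formulas and shows that $n_2^*-n_1^*=k_1-k_2>0$. For smaller $N$ these formulas no longer apply. Instead, (9) gives $n_1^*=0$ and $n_2^*=\sqrt{Nk_2/2+(3k_2/4)^2}-3k_2/4$.

## 5 Application

FB's website example has $N=100{,}000$, $\mu=0.68$, $\sigma=0.03$ and $s^2=\mu(1-\mu)$. Then $k\approx241.8$ and $n^*\approx2{,}284$. By (3), the optimal test gains about 1,536 conversions over a random choice, matching their figure.

Perfect information would gain about 1,693 conversions, so the regret is about 157. The bound (7) gives 166, compared with 250 from the earlier bound.

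## 6 Discussion

Table 1 lists the steps in each derivation. The textbook route combines preposterior analysis with calculus. We include it because it is the shortest alternative we know that proves the full statement.

**Table 1: Comparison of derivations of the sample size formula.**

| | Expected profit | Unequal groups | Common size |
|---|---|---|---|
| Colton (1963) | Integral over the prior, for a fixed rule | Excluded by assumption | Calculus |
| FB | Fourfold integral | Appeal to symmetry | First-order condition |
| Textbook route | Distribution of the posterior mean | Separate concavity argument | Derivative and sign analysis |
| This paper | Distribution of the posterior mean | Inequality (10) | The same inequality |

Relative to FB, both the profit calculation and the optimization become simpler. Relative to the textbook route, the saving lies in the optimization, which also yields the loss bound (5) for every other design, including integer ones.

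The optimization step relies on equal prior means, as the main theorem does. When $\mu_1\ne\mu_2$, the gain in (8) is no longer proportional to $v$, and we offer no replacement for FB's numerical search.

# Appendix

## A Normal-Normal Model Derivations

Throughout, $Z$ is a standard normal variable. We use the fact that, within a jointly normal family, a variable uncorrelated with a set of others is independent of them.

**Proposition A.1 (Expected roll stage profit).** *Let $k_j=s_j^2/\sigma_j^2$ and $M_j=(k_j\mu_j+T_j)/(k_j+n_j)$. Deploying the treatment with the larger $M_j$ is optimal among all rules. With $e$ and $v$ as in (8), it earns $\mu_1+E[(e+vZ)^+]$ per roll-stage customer. This equals (8) when $v>0$, and equals $\mu_1+v/\sqrt{2\pi}$ when $e=0$.*

*Proof.* The error

$$
m_j-M_j=\frac{k_j(m_j-\mu_j)-\varepsilon_j}{k_j+n_j}
$$

has mean zero. Its numerator has covariance $k_j\sigma_j^2-s_j^2=0$ with each response in group $j$, and $n_j$ times that with $T_j$. It is also uncorrelated with the other group. The error is therefore independent of the data, so every rule satisfies

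$$
E[\delta m_1+(1-\delta)m_2]=E[\delta M_1+(1-\delta)M_2]\le\mu_1+E[(M_2-M_1)^+],
$$

with equality if it picks the larger $M_j$.

The $M_j$ are independent and normal, with means $\mu_j$ and variances

$$
\frac{n_j^2\sigma_j^2+n_js_j^2}{(n_j+k_j)^2}=\frac{\sigma_j^2n_j}{n_j+k_j}.
$$

Hence $M_2-M_1$ is distributed as $e+vZ$. The explicit forms follow from $\int_a^\infty z\phi(z)\,dz=\phi(a)$. ∎

**Proposition A.2 (Profit-maximizing sample size).** *In the symmetric model, $(n^*,n^*)$ is the only pair of sample sizes that maximizes expected profit. Every feasible pair satisfies (5), with $t=(n_1+n_2-2n^*)/(N-2n^*)$.*

*Proof.* By Proposition A.1, we must maximize (3). Write $n=n^*$. By (4), $N-2n>4n$, so $(n,n)$ is feasible and $-\tfrac12<t\le1$. For $j=1,2$,

$$
\frac{b(n_j)}{b(n)}-1=\frac{k(n_j-n)}{n(n_j+k)}\le\frac{k(n_j-n)}{n(n+k)}=\frac{4(n_j-n)}{N-2n}. \tag{10}
$$

The last equality is (4). The inequality is strict unless $n_j=n$, because it either shrinks the denominator of a positive fraction or enlarges that of a negative one. Averaging (10) over $j$ gives

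$$
\frac{G(n_1,n_2)}{G(n,n)}=(1-t)\sqrt{\frac{b(n_1)+b(n_2)}{2b(n)}}\le(1-t)\sqrt{1+2t}\le(1-t)(1+t)\le1.
$$

A ratio of 1 forces $t=0$ and then equality in (10) for both $j$, so $n_1=n_2=n$. ∎

This completes the proof of the main theorem. The remaining propositions cover the accompanying results.

**Proposition A.3 (Expected error rate).** *In the symmetric model with $n_1,n_2>0$, let $\bar y_j=T_j/n_j$. The events $\{\bar y_1>\bar y_2,\ m_1<m_2\}$ and $\{\bar y_1<\bar y_2,\ m_1>m_2\}$ each have probability equal to half of (6).*

*Proof.* This is the standard geometric argument for Sheppard's (1899) formula. Let $w=s\sqrt{1/n_1+1/n_2}$. For independent standard normal variables $U$ and $V$, we can write

$$
m_1-m_2=\sqrt2\sigma U,\qquad \bar y_1-\bar y_2=\sqrt2\sigma U+wV.
$$

Each event is a wedge at the origin of the $(U,V)$ plane, with angle $\pi/2-\arctan(\sqrt2\sigma/w)$. The distribution of $(U,V)$ is invariant under rotation, so each probability is this angle divided by $2\pi$. ∎

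**Proposition A.4 (Regret).** *In the symmetric model:*

1. *Expected profit with perfect information is $N(\mu+\sigma/\sqrt\pi)$.*
2. *The optimal design has regret at most $2s\sqrt{N/\pi}$. For fixed $s$ and $\sigma$, the ratio of its regret to this bound tends to 1 as $N\to\infty$.*
3. *Fix a detectable effect $d>0$ and the constant $z>0$ determined by the significance level and power of a hypothesis test. Groups of size $n_{HT}=2z^2s^2/d^2$ have regret $\Omega(N)$. So do groups of the corrected size $n_{FPC}=2Nz^2s^2/[(N-1)d^2+4z^2s^2]$.*

*Proof.* The first item follows from $E[\max(m_1,m_2)]=\mu+E[(\sqrt2\sigma Z)^+]$. Together with (3), it shows that two groups of size $x>0$, followed by the best rule, have regret

$$
r(x)=\frac{\sigma}{\sqrt\pi}\big[N-(N-2x)\rho\big],\qquad\rho=(1+k/x)^{-1/2}.
$$

For the second item, let $q=\sqrt{k/N}$, so that the claimed bound is $2qN\sigma/\sqrt\pi$. If $q\ge1$, the bound holds because $G\ge0$. If $q<1$, the size $x=qN/2$ is feasible, and

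$$
\frac{(N-2x)\rho}{N}=\frac{1-q}{\sqrt{1+2q}}\ge\frac{1-q}{1+q}\ge1-2q.
$$

Thus $r(n^*)\le r(x)\le2qN\sigma/\sqrt\pi$.

As $N\to\infty$, (1) gives $n^*\sim\sqrt{Nk}/2$. At $x=n^*$, both $2x\rho$ and $N(1-\rho)\sim Nk/(2x)$ are asymptotic to $\sqrt{Nk}$. Hence $r(n^*)\sim2s\sqrt{N/\pi}$.

For the third item, $1-\rho\ge(1-\rho^2)/2$ gives

$$
r(x)\ge\frac{N\sigma}{\sqrt\pi}(1-\rho)\ge\frac{N\sigma}{\sqrt\pi}\cdot\frac{k}{2(x+k)}.
$$

This is $\Omega(N)$ whenever $x$ stays bounded. The size $n_{HT}$ does not depend on $N$, and $n_{FPC}\le2n_{HT}$ for $N\ge2$. ∎

## B Asymmetric Tests

**Proposition B.1 (Sample sizes with a common prior mean).** *If $\mu_1=\mu_2$, the equation in (9) has exactly one solution $\tau>0$. The resulting pair $(n_1^*,n_2^*)$ is the only one that maximizes expected profit.*

*Proof.* Let $a_j=(\tau s_j-k_j)^+$. After factoring each quadratic, the equation in (9) reads

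$$
\sum_j a_j\Big(1+\frac{2\tau\sigma_j^2}{s_j}\Big)=N.
$$

The left side is continuous in $\tau$. It is zero up to $\min_j k_j/s_j$ and then increases strictly without bound, so there is exactly one solution.

Let $v_*$ be the value of $v$ at $(a_1,a_2)$. Since $a_j+k_j=\tau s_j$ whenever $a_j>0$, the equation says that

$$
N-a_1-a_2=2\tau^2v_*^2>0. \tag{11}
$$

In particular, $(a_1,a_2)$ is feasible.

For any feasible $(n_1,n_2)$, comparing denominators as in (10) gives

$$
\frac{\sigma_j^2n_j}{n_j+k_j}-\frac{\sigma_j^2a_j}{a_j+k_j}
=\frac{s_j^2(n_j-a_j)}{(n_j+k_j)(a_j+k_j)}
\le\frac{s_j^2(n_j-a_j)}{(a_j+k_j)^2}
\le\frac{n_j-a_j}{\tau^2}.
$$

The first inequality is strict unless $n_j=a_j$. The second is an equality when $a_j>0$. When $a_j=0$, it holds because $n_j\ge0$ and $k_j\ge\tau s_j$.

Set $t=(n_1+n_2-a_1-a_2)/(N-a_1-a_2)\le1$. Summing over $j$ and using (11) gives $v^2\le(1+2t)v_*^2$. Hence $t\ge-\tfrac12$ and $v\le(1+t)v_*$.

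By Proposition A.1, the gain from testing is $(N-n_1-n_2)v/\sqrt{2\pi}$. It is therefore at most $1-t^2$ times the gain at $(a_1,a_2)$. The two gains can be equal only if $t=0$ and $v=v_*$, which forces $n_j=a_j$ for both $j$. ∎
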